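# Gauss–Legendre Quadrature as a Pareto-Optimal Approximate Spectral Projector

Claude

*Autonomous unpublished manuscript*

**Abstract.** The FEAST eigensolver approximates a spectral projector by applying a $q$-point Gauss–Legendre rule to a Cauchy integral over a circle. Many filters have since been designed that do better for a prescribed gap between the wanted and unwanted eigenvalues. This paper asks whether some filter of the same degree does at least as well for every gap. For the worst-case error in the projector of a Hermitian problem, the answer is no for every $q$: any other real rational function of degree at most $2q$ has a strictly larger error at some gap. The reason is that all zeros of the Gauss–Legendre filter are real and its side lobes decrease strictly. We prove both facts, and we characterize the symmetric positive rules on the circle that are optimal in this sense. For FEAST's convergence factor we prove a weaker statement. Let $q\ge2$, and let a real filter vanish at infinity and have at most $2q$ poles, counting twice those that are real or off the circle. Then at one of $q$ specified gaps its factor is at least $5/6$ of the Gauss–Legendre factor. Finally, we find the exponential rate of the Gauss–Legendre error at a fixed gap and the limit of the filter's overshoot.

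**Key words.** FEAST, rational filter, Gauss–Legendre quadrature, spectral projection, real zeros

**AMS subject classifications.** 65F15, 41A20, 65D32

## 1. Introduction

Many applications need the eigenpairs of a Hermitian pencil in a given interval. FEAST [9] computes them by solving independent shifted linear systems, one for each node of a quadrature rule on a contour around the interval. Tang and Polizzi [11] identified the method as subspace iteration with a rational filter. They studied the Gauss–Legendre filter through a few inequalities, a tail bound and numerical tables, and they closed by suggesting that other rules might serve better.

That suggestion has been pursued in two ways. Güttel, Polizzi, Tang and Viaud [3] fix the gap between the wanted and unwanted eigenvalues and use Zolotarev's best approximation for that gap. Others optimize weights or poles numerically, for a least-squares objective [12, 13, 14] or for the convergence factor at a given gap [5]. In all of this work Gauss–Legendre is a baseline to be beaten. The view is natural, since the rule was made for polynomials and knows nothing of rational approximation.

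A user, however, seldom knows the gap in advance. What describes a filter is then its whole curve of error against gap, and one would expect that some optimized filter has a curve lying entirely below that of Gauss–Legendre. This paper shows that, for the error in the projector, no real filter of the same degree does. The statement is exact and holds for every number of nodes. It rests on two properties of the filter that, to our knowledge, have not been noticed: its zeros are all real, and its side lobes decrease.

Several of our tools are classical. The alternation argument is that of Chebyshev and de la Vallée Poussin. Writing an approximation of a step function through a product with real zeros goes back to Zolotarev and Newman [7]. Trade-offs between the rates of decay of a rational function at different points have been studied asymptotically by Levin and Saff [6]. The asymptotics in Section 6 apply the standard analysis of Gaussian remainders [1]. The new step is Lemma 3.2, an exact count of the zeros of a combination of the filter with its own translate.

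## 2. Overview

We scale the search interval to $[-1,1]$. A *rule* is a set of $q$ pairs $(w_k,t_k)$, symmetric under $t\mapsto-t$, with distinct $t_k\in(-1,1)$, $w_k>0$ and $\sum w_k=2$. Applied to the Cauchy integral over the unit circle, parametrized by angle, it gives [11, §3.3]

$$\rho(\mu)=\frac12\sum_{k=1}^q w_k\,\frac{1+\mu s_k}{1+2\mu s_k+\mu^2},\qquad s_k=\sin\frac{\pi t_k}{2}. \tag{2.1}$$

This function has $2q$ poles, all nonreal and on the unit circle. We write $\rho_q$ when the rule is Gauss–Legendre. More generally, a *filter* is any real rational function $r$, and its degree is its number of poles on the Riemann sphere.

As in [3], a gap is described by a number $G\in(0,1)$. For real $\mu$, define

$$E_r(G)=\max\Big\{\sup_{|\mu|\le G}|r(\mu)-1|,\ \sup_{|\mu|\ge1/G}|r(\mu)|\Big\},\qquad 
\kappa_r(G)=\frac{\sup_{|\mu|\ge1/G}|r(\mu)|}{\inf_{|\mu|\le G}|r(\mu)|}.$$

We write $E_q$ and $\kappa_q$ when $r=\rho_q$.

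The quantity $E_r(G)$ is the worst-case error of $r(B^{-1}A)$ as a spectral projector, in the $B$-norm, over Hermitian definite pencils $(A,B)$ with no eigenvalue in $G<|\mu|<1/G$. The quantity $\kappa_r(G)$ bounds the convergence factor in [11, Theorem 4.1] when the wanted eigenvalues lie in $[-G,G]$ and the subspace dimension is at least the number of eigenvalues in $(-1/G,1/G)$.

The analysis is organized as follows.

- Section 3 proves that the zeros of $\rho_q$ are real and that its side lobes decrease. It also bounds the overshoot uniformly in $q$.
- Section 4 shows that no other filter of degree at most $2q$ has $E_r\le E_q$ at all gaps. It then determines which rules share this property.
- Section 5 limits how much $\kappa_q$ can be improved at all gaps.
- Section 6 determines the size of $E_q$ and gives examples.

## 3. Zeros and Side Lobes of $\rho_q(\mu)$

### 3.1. Representations of the filter

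Put $z=\mu^{-2}=e^{-\pi y}$, so that $\mu>1$ corresponds to $y>0$. Averaging the terms of (2.1) at $t_k$ and $-t_k$ gives, for any rule,

$$\rho(\mu)=R(z):=\frac12\sum_k w_k\frac{ze^{i\pi t_k}}{1+ze^{i\pi t_k}}, \tag{3.1}$$

$$f(y):=R(e^{-\pi y})=\frac12-\frac14\sum_k w_k\,\Pi(y,t_k),\qquad \Pi(y,t)=\frac{\sinh\pi y}{\cosh\pi y+\cos\pi t}. \tag{3.2}$$

The function $R$ has real coefficients and degree $q$. Its poles lie on $|z|=1$, and $R(0)=0$. Moreover,

$$R(1/z)=1-R(z),\qquad \operatorname{Re}R(z)<\tfrac12\ \ (|z|<1),\qquad \operatorname{Re}R(z)>\tfrac12\ \ (|z|>1). \tag{3.3}$$

Thus $\rho$ is even and $\rho(\mu)+\rho(1/\mu)=1$, a symmetry noted in [3]. It follows that

$$E_\rho(G)=\sup_{y'\ge y}|f(y')|,\qquad G=e^{-\pi y/2}. \tag{3.4}$$

For the rest of this section the rule is Gauss–Legendre. Its remainder is $\mathcal E[\phi]=\int_{-1}^1\phi\,dt-\sum_k w_k\phi(t_k)$.

**Lemma 3.1.** *Let $m(s)=\mathcal E[\cosh st]/\sinh s$ for $s>0$. The following hold.*

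1. *$m(s)>0$, $m(s)=O(s^{2q-1})$ as $s\to0$, and $m(s)-2/s$ decays exponentially as $s\to\infty$.*
2. *For $y>0$,*
$$f(y)=\frac1{2\pi}\int_0^\infty m(s)\sin(sy)\,ds. \tag{3.5}$$
3. *$U(s)=s\,m(s)/2$ is nondecreasing, with $U(0^+)=0$ and $U(\infty)=1$.*

*Proof.* The Gaussian remainder is a positive constant times the $2q$-th derivative of the integrand at an intermediate point. This gives the first two claims in (1). The third follows from

$$m(s)=\frac2s-\sum_k w_k\frac{\cosh st_k}{\sinh s}.$$

For (2), insert in (3.2) the identity $\frac12=\frac1\pi\int_0^\infty s^{-1}\sin(sy)\,ds$ and the transform [2, §3.981]

$$\Pi(y,t)=\frac2\pi\int_0^\infty\frac{\cosh st}{\sinh s}\sin(sy)\,ds,\qquad|t|<1.$$

For (3), the limits follow from (1). Write

$$1-U(s)=\frac{\sum_n\psi_nc_ns^{2n}}{\sum_nc_ns^{2n}},\qquad c_n=\frac1{(2n+1)!},\qquad \psi_n=\frac{2n+1}2\sum_kw_kt_k^{2n}.$$

The numerator of the derivative of this quotient is $2\sum_{i<j}(j-i)c_ic_j(\psi_j-\psi_i)s^{2i+2j-1}$. So it suffices to show that $\psi_n$ is nonincreasing. This is clear for $q=1$.

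For $q\ge2$, we have $\psi_n=1$ when $n\le q-1$. Put $\psi(x)=(2x+1)\sum_{t_k>0}w_kt_k^{2x}$ and $\ell=\lfloor q/2\rfloor$. Then $\psi(n)=\psi_n$ for $n\ge1$, and also for $n=0$ if $q$ is even. Hence $\psi=1$ at $2\ell$ consecutive integers ending at $q-1$, and $\psi'$ has $2\ell-1$ zeros to the left of $q-1$. Being a sum of $\ell$ exponentials with linear coefficients, $\psi'$ has no other real zeros. Since $\psi(\infty)=0$, the function $\psi$ decreases on $[q-1,\infty)$. ∎

### 3.2. Counting zeros

The next lemma is the key to the paper. Positivity of the weights bounds the number of zeros from above, exactness for polynomials bounds it from below, and the two bounds meet.

**Lemma 3.2.** *Let $\delta>0$ and $-1\le\lambda\le1$. Then*
$$F(y)=f(y)+\lambda f(y+\delta)$$
*has exactly $q-1$ zeros in $(0,\infty)$, and all of them are simple.*

*Proof.* We first show that there are at most $q-1$ zeros, counted with multiplicity. Put $a=e^{-\pi\delta}<1$ and $S(z)=R(z)+\lambda R(az)$, so that $F(y)=S(e^{-\pi y})$. On the circle $|z|=a^{-1/2}$ we have $az=1/\bar z$. There, by (3.3),

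$$\operatorname{Re}S(z)=\lambda+(1-\lambda)\operatorname{Re}R(z)=\frac{1+\lambda}2+(1-\lambda)\Big(\operatorname{Re}R(z)-\frac12\Big)>0.$$

Inside this circle $S$ has exactly $q$ poles, those of $R$. By the argument principle it has exactly $q$ zeros there. One of them is $z=0$, which leaves at most $q-1$ in $(0,1)$.

Next we find $q-1$ distinct zeros. For $1\le j\le q$, define

$$g_j(y)=\frac{(-1)^j}{2\pi}\int_0^\infty\frac{m(s)}{s^{2j-1}}\cos(sy)\,ds,\qquad F_j(y)=g_j(y)+\lambda g_j(y+\delta).$$

By Lemma 3.1, $m(s)s^{-i}$ is integrable for $1\le i\le2q-1$. Hence $F_{j+1}''=F_j$ on $[0,\infty)$. By the Riemann–Lebesgue lemma, all $F_j$ and all $F_{j+1}'$ vanish at infinity. Also $F_1'=F$ on $(0,\infty)$, because (3.5) converges locally uniformly there. Finally,

$$(-1)^jF_j(0)=\frac1{2\pi}\int_0^\infty\frac{m(s)}{s^{2j-1}}\,(1+\lambda\cos s\delta)\,ds>0. \tag{3.6}$$

We claim that if $u=F_{j+1}$ has $N\ge0$ distinct zeros in $(0,\infty)$, then $u''=F_j$ has at least $N+1$. By (3.6) we may assume, after a change of sign, that $u(0)>0>u''(0)$.

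Call the zeros $x_1<\dots<x_N$ and put $x_{N+1}=\infty$. Rolle's theorem gives zeros $\xi_i\in(x_i,x_{i+1})$ of $u'$ for $i\le N$. Put $\xi_{N+1}=\infty$. A second application gives $N$ zeros of $u''$ beyond $\xi_1$.

Suppose that $u''$ had no zero in $(0,\xi_1)$. Then $u''<0$ there, and $u'(\xi_1)=0$ would force $u'>0$ there. Since $x_1\le\xi_1$, this contradicts $u(x_1)=0<u(0)$. The claim follows.

Starting from $F_q$ and applying the claim $q-1$ times, we find that $F_1$ has at least $q-1$ distinct zeros. It also vanishes at infinity, so $F=F_1'$ has at least $q-1$ distinct zeros. Together with the upper bound, this completes the proof. ∎

### 3.3. Properties of $\rho_q(\mu)$

For any rule, the zeros of $f$ divide $(0,\infty)$ into intervals. We call the first the *main lobe* and the others *side lobes*. Let $h_j$ be the maximum of $|f|$ on the $j$-th side lobe.

**Theorem 3.3.** *For the Gauss–Legendre rule with any $q\ge1$, the following hold.*

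1. *$\rho_q$ has $q-1$ simple zeros in $(1,\infty)$, their negatives, a double zero at infinity, and no other zeros in the complex plane.*
2. *$h_1>h_2>\dots>h_{q-1}$.*
3. *With $h_*=\frac1\pi\int_0^\pi\frac{\sin x}{x}dx-\frac12<0.0895$,*
$$-h_*\le\rho_q<\tfrac12\quad(|\mu|>1),\qquad \tfrac12\le\rho_q\le1+h_*\quad(|\mu|\le1).$$
*In particular $h_1\le h_*$.*
4. *Statement (1) remains true if the circle is replaced by any ellipse $\cos\vartheta+ia\sin\vartheta$ with $0<a<\infty$, the rule being applied in $\vartheta=\frac\pi2(1+t)$.*

*Proof.* Lemma 3.2 with $\lambda=0$ gives $q-1$ simple zeros of $R$ in $(0,1)$. Together with $z=0$, they exhaust the degree of $R$. This proves (1).

Let $y_1<y_2$ be positive critical points of $f$. By (1), $f$ vanishes at neither. Suppose that $|f(y_1)|\le|f(y_2)|$, and take $\delta=y_2-y_1$ and $\lambda=-f(y_1)/f(y_2)$. Then $F(y_1)=F'(y_1)=0$, contrary to Lemma 3.2. This proves (2).

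Let $\operatorname{Si}(x)=\int_0^x\sigma^{-1}\sin\sigma\,d\sigma$. Integrating (3.5) by parts gives

$$f(y)=\int_0^\infty\Big(\frac12-\frac1\pi\operatorname{Si}(sy)\Big)\,dU(s).$$

By Lemma 3.1, $dU$ is a probability measure. Since $\operatorname{Si}\le\operatorname{Si}(\pi)$, we get $f\ge-h_*$. The other inequalities follow from (3.3). The first side lobe is negative, so $h_1\le h_*$. This proves (3).

For (4), let $a\ne1$ and $\beta=(1-a)/(1+a)$. The ellipse is $\phi=\frac{1+a}2(v+\beta/v)$ with $v=e^{i\vartheta}$. Write $\mu=\frac{1+a}2(\zeta+\beta/\zeta)$. This maps $\zeta>1$ onto $\mu>1$ with positive derivative, and

$$\phi-\mu=\frac{1+a}2\cdot\frac{(v-\zeta)(v-\beta/\zeta)}v.$$

Apply the rule to the logarithmic derivative of this identity. The filter of the ellipse is then

$$\rho_q(\zeta)+\rho_q(\beta/\zeta)-1=\rho_q(\zeta)-\rho_q(\zeta/|\beta|).$$

With $\zeta=e^{\pi y/2}$, this is $F(y)$ for $\lambda=-1$ and $\delta=\frac2\pi\ln(1/|\beta|)$. So the filter has $q-1$ simple zeros in $(1,\infty)$. It is even, vanishes at infinity and has degree $2q$, so (1) follows as before. ∎

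Part (3) proves, for every $q$, that $|\rho_q|<1/2$ outside the interval. In [11] this inequality is read from a figure and then used to order and count the eigenvalues. The number $h_*$ is the Gibbs constant of Fourier series.

For $q\ge2$ we now single out $q$ gaps. For $1\le j\le q-1$, let $y_j$ be a point where $|f|$ attains $h_j$ on the $j$-th side lobe. Let $y_0$ be the last point of the main lobe at which $f=h_1$, and put $h_0=h_1$. With $G_j=e^{-\pi y_j/2}$, Theorem 3.3 and (3.4) give

$$\rho_q(\pm1/G_j)=1-\rho_q(\pm G_j)=(-1)^jh_j,\qquad E_q(G_j)=h_j,\qquad 0\le j\le q-1. \tag{3.7}$$

The last equality is where the decrease of the lobes is needed. None of these gaps is degenerate, since the error at each is already below $0.0895$.

## 4. Optimality as an Approximate Spectral Projector

We say that a function *alternates* at $x_0<\dots<x_n$ if $(-1)^i$ times its value at $x_i$ is always $\ge0$ or always $\le0$. A polynomial of degree less than $n$ that alternates at $n+1$ points is zero. Indeed, its $n$-th divided difference vanishes and is a sum of terms of one sign.

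**Theorem 4.1.** *Let $q\ge2$. Let $r\ne\rho_q$ be a filter of degree at most $2q$, with no real poles, such that $r(0)=1$ and $r(\infty)=0$. Then $E_r(G_j)>E_q(G_j)$ for some $j\in\{0,\dots,q-1\}$.*

*Proof.* Suppose not, and put $d=\rho_q-r$. By (3.7),

$$(-1)^jd(\pm1/G_j)\ge0,\qquad(-1)^jd(\pm G_j)\le0.$$

Since $d(0)=0$, the function $d$ alternates at the $4q+1$ points $0$, $\pm G_j$, $\pm1/G_j$. Its denominator is positive on the real line and has degree at most $4q$. Because $d(\infty)=0$, its numerator has degree less than $4q$. Hence $d=0$, a contradiction. ∎

The side conditions on $r$ can be dropped if all gaps are admitted. The next theorem includes this, and it shows that the properties found in Section 3 are essentially what optimality requires.

**Theorem 4.2.** *Let $\rho$ be the filter of any $q$-point rule. Consider the condition*

$$\text{the finite zeros of }\rho\text{ are real and simple, and }\tfrac12>h_1\ge h_2\ge\cdots. \tag{4.1}$$

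1. *If (4.1) holds, then every filter $r\ne\rho$ of degree at most $2q$ has $E_r(G)>E_\rho(G)$ for some $G\in(0,1)$. In particular, this is so for $\rho=\rho_q$ and every $q\ge1$.*
2. *If (4.1) fails, then another $q$-point rule has an error that is no larger at any gap and is smaller at some gap.*

*Proof.* Let $R$ have a zero of order $\ell\ge1$ at $z=0$. Under (4.1) there are $N=q-\ell$ side lobes. Choose $G_0,\dots,G_N$ as in Section 3.3, taking any $G_0$ if $N=0$. (In that case $R=z^q/(1+z^q)$.) Then (3.7) holds for $\rho$ and $0\le j\le N$, with $h_0=\rho(1/G_0)$.

Suppose that $E_r\le E_\rho$ at every gap. Then $r$ is bounded on the real line. Since $E_\rho(G)=O(G^{2\ell})$ as $G\to0$, the difference $d=\rho-r$ vanishes to order at least $2\ell$ at both $0$ and $\infty$. Over a positive denominator, its numerator is therefore $\mu^{2\ell}W(\mu)$ with $\deg W\le4q-4\ell=4N$. The sign conditions in the preceding proof show that $W$ alternates at the $4N+3$ points obtained from $\pm G_j$, $\pm1/G_j$ by omitting $-G_N$. Hence $W=0$. This proves (1), and Theorem 3.3 shows that $\rho_q$ satisfies (4.1).

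For (2), put $b=R/(1-R)$ and $u=(1-z)/(1+z)$, so that $y\in(0,\infty)$ corresponds to $u\in(0,1)$. By (3.3), $b$ is a Blaschke product of degree $q$ in $z$, with $b(0)=0$ and $b(1)=1$. Thus

$$b=\prod_{j=1}^q\frac{u_j-u}{u_j+u},\qquad\operatorname{Re}u_j>0, \tag{4.2}$$

where the $u_j$ are closed under conjugation and one of them equals $1$.

Conversely, every such product comes from a $q$-point rule. The Herglotz representation of $(1-b)/(1+b)$ shows that $b/(1+b)$ has the form (3.1) with positive weights of sum $2$. The rule is symmetric because $b$ is real, and $t_k\ne\pm1$ because $b=1$ at $z=1$.

We may therefore move the $u_j$. Since $f=b/(1+b)$, reducing $|b|$ without changing its sign reduces $|f|$. Two zeros contribute to (4.2) a factor

$$\frac{u^2-\sigma u+\tau}{u^2+\sigma u+\tau},\qquad\sigma=u_i+u_j,\quad\tau=u_iu_j,$$

which decreases as $\sigma$ increases with $\tau$ fixed. There are three ways in which (4.1) can fail.

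*Some $u_j$ is not in $(0,1]$.* If it is nonreal, replace it and its conjugate by a double zero at $|u_j|$, which increases $\sigma$. If $u_j>1$, replace it by $1$. Either change reduces $|f|$ throughout $(0,1)$.

*All $u_j$ are in $(0,1]$, but there is a multiple zero in $(0,1)$, or a side lobe that is lower than a later one.* Then there are consecutive zeros $u_i\le u_j<1$ between which $|f|$ stays below a later peak. Move them slightly apart with $\tau$ fixed. Outside the new interval between them, $|f|$ is reduced. Inside it, $|f|$ remains below the later peak.

*Neither of these occurs, but $h_1\ge1/2$.* Move the smallest zero slightly to the right. Beyond its new position, $|f|$ is reduced. Before it, $0\le f<1/2\le h_1$.

In each case (3.4) shows that the error increases at no gap. It decreases strictly for small $G$. ∎

## 5. Limits on Improving the Convergence Factor

The factor $\kappa_r$ does not ask that $r$ be close to $1$ inside the interval. As observed in [11, §7], this leaves room for improvement. We now bound that room.

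Call a pole *on the contour* if it is nonreal and has modulus $1$. Let $n_c$ and $n_o$ count, with multiplicity, the poles of $r$ on the contour and elsewhere.

**Theorem 5.1.** *Let $q\ge2$, and let $r\not\equiv0$ be a filter with $r(\infty)=0$ and $n_c+2n_o\le2q$. Then for some $j\in\{0,\dots,q-1\}$,*

$$\kappa_r(G_j)\ \ge\ \frac{h_j}{1+h_j}\ \ge\ \frac{1-h_1}{1+h_1}\,\kappa_q(G_j)\ \ge\ \frac56\,\kappa_q(G_j).$$

*Proof.* By (3.7), $\kappa_q(G_j)\le h_j/(1-h_j)$. Since $h_j\le h_1<0.0895$, the last two inequalities hold for every $j$. Suppose that the first fails for every $j$, and put

$$b_r(\mu)=\frac{r(1/\mu)}{r(\mu)},\qquad b_q(\mu)=\frac{\rho_q(1/\mu)}{\rho_q(\mu)}.$$

We have $|b_r(\mu)|\le\kappa_r(G)$ for $|\mu|\le G$. So both functions are bounded on $[-G_0,G_0]$, and both vanish at $0$. By (3.7), $b_q(\pm G_j)$ has sign $(-1)^j$ and modulus at least $h_j/(1+h_j)$. Hence $b_q-b_r$ has the strict sign $(-1)^j$ at $\pm G_j$.

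This gives $q-1$ zeros in $(G_{q-1},G_0)$ and as many in the reflected interval. On $[-G_{q-1},G_{q-1}]$ the difference has the same sign at both ends and vanishes at $0$, which gives two more zeros, counted with multiplicity. In all there are at least $2q$ zeros in $(-1,1)$.

For a polynomial $V$ of formal degree $n$, write $V^*(\mu)=\mu^nV(1/\mu)$. Let $r=N/(D_cD_o)$, where $D_c$ contains the poles on the contour and $N$ has formal degree $n_c+n_o$. Then $D_c^*=D_c$, and therefore

$$b_r=V^*/V,\qquad V=ND_o^*,$$

where $V$ has formal degree $n_c+2n_o\le2q$. In the same way, $b_q=C^*/C$ with $C$ of formal degree $2q$.

The polynomial $W=C^*V-CV^*=CV\,(b_q-b_r)$ is not zero. It has formal degree at most $4q$ and satisfies $W^*=-W$. It vanishes at the $2q$ points just found, at their reciprocals, and at $1$. (A zero at the origin has its reciprocal at infinity and lowers the degree.) These are more than $4q$ zeros, a contradiction. ∎

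Several remarks are in order.

1. *The size of the constant.* The theorem covers every real filter with at most $q$ conjugate pairs of poles on the circle that vanishes at infinity, whatever its nodes and weights. Table 3.1 of [11] reports $h_1\le0.024$ for $q=4,6,\dots,12$, and with that value the constant $5/6$ becomes $0.95$.

2. *Poles off the contour.* They can indeed be worth twice as much. The filter $r=\rho_q/(1-\rho_q)$ satisfies $r(1/\mu)=1/r(\mu)$, so
$$\kappa_r\le\big(E_q/(1-E_q)\big)^2.$$
By Theorem 6.1 below, at each fixed gap this bound has the exponential rate of $\rho_{2q}$. So Gauss–Legendre is not optimal for $\kappa$ among all filters of degree $2q$. By Theorem 3.3, the $2q$ poles of this $r$ are real and lie inside the search interval, where they may be arbitrarily close to eigenvalues. The doubling is the familiar relation between Zolotarev's third and fourth problems [4].

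3. *An exact identity.* By Theorem 3.3, $|b_q(\mu)|=\prod_{i=1}^{2q}|(\mu-a_i)/(1-a_i\mu)|$ with all $a_i\in(-1,1)$. The measure $d\mu/(1-\mu^2)$ is invariant under each of these Möbius maps, and $\int_{-1}^1\ln(1/|\mu|)\,d\mu/(1-\mu^2)=\pi^2/4$. Hence, for every $q$,
$$\int_{-1}^1\ln\left|\frac{\rho_q(\mu)}{\rho_q(1/\mu)}\right|\frac{d\mu}{1-\mu^2}=\frac{\pi^2q}2.$$
This is the extremal case of the integral estimate behind Newman's lower bound [7]. Informally, each node supplies a fixed amount of attenuation to be shared among the gaps, and Gauss–Legendre wastes none of it.

## 6. Size of the Error and Examples

### 6.1. Asymptotics

Let $P_q$ and $Q_q$ be the Legendre functions, and let $\varphi(\zeta)=\zeta+\sqrt{\zeta^2-1}$ with $|\varphi|>1$. Put

$$\epsilon(\zeta)=\mathcal E\Big[\frac1{\zeta-t}\Big]=\frac{2Q_q(\zeta)}{P_q(\zeta)}.$$

We use two classical limits as $q\to\infty$; see [1], [10, §8.21] and [8, Chapter 12]. Locally uniformly for $\zeta\notin[-1,1]$ and for $\operatorname{Re}\xi>0$,

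$$\epsilon(\zeta)=2\pi\varphi(\zeta)^{-2q-1}(1+o(1)),\qquad\epsilon\big(\cosh(\xi/q)\big)\to\frac{2K_0(\xi)}{I_0(\xi)}. \tag{6.1}$$

For $y>0$, write $\varphi(1+iy)=e^{\alpha+i\theta}$. Then $y=\cosh\alpha-1/\cosh\alpha$ and $\cos\theta=1/\cosh\alpha$. Both $\alpha$ and $\theta$ increase strictly with $y$.

**Theorem 6.1.** *For the Gauss–Legendre rule, the following hold as $q\to\infty$.*

1. *Locally uniformly for $y>0$,*
$$f(y)=2e^{-(2q+1)\alpha}\big(\sin(2q+1)\theta+o(1)\big).$$
2. *For fixed $G=e^{-\pi y/2}\in(0,1)$, we have $E_q(G)^{1/q}\to e^{-2\alpha}$.*
3. *The overshoot converges:*
$$h_1\to\sup_{x>0}\ \frac2\pi\operatorname{Im}\frac{K_0(xe^{i\pi/4})}{I_0(xe^{i\pi/4})}.$$

*Proof.* We have $f=\frac14\mathcal E[\Pi(y,\cdot)]$ and $\Pi(y,t)=\frac2\pi\sum_{l\text{ odd}}y/((t-l)^2+y^2)$. By the symmetry of the rule,

$$f(y)=-\frac1\pi\sum_{l=1,3,5,\dots}\operatorname{Im}\epsilon(l+iy). \tag{6.2}$$

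Use the expansion $(\zeta-t)^{-1}=(\zeta^2-1)^{-1/2}\big(1+2\sum_{n\ge1}\varphi^{-n}T_n(t)\big)$. The functional $\mathcal E$ has norm at most $4$ and annihilates $T_n$ for $n<2q$. For $l\ge3$ we have $|\varphi(l+iy)|\ge l$, and so

$$|\epsilon(l+iy)|\le\frac{12}{l-1}\,|\varphi(l+iy)|^{-2q}.$$

The terms with $l\ge3$ therefore total $O(|\varphi(3+iy)|^{2-2q})$, uniformly in $y$. Since $|\varphi(3+iy)|>|\varphi(1+iy)|$, the first limit in (6.1) proves (1).

Fix $\eta>0$. By (1), for large $q$ the interval $[y,y+\eta]$ contains a whole side lobe, and also a point at which the sine equals $1$. By Theorem 3.3, the supremum in (3.4) is attained in this interval. So all limit points of $E_q(G)^{1/q}$ lie between $e^{-2\alpha(y+\eta)}$ and $e^{-2\alpha(y)}$. Letting $\eta\to0$ proves (2).

By (6.2) and the second limit in (6.1), locally uniformly for $x>0$,

$$f\Big(\frac{x^2}{2q^2}\Big)\to-\frac2\pi\operatorname{Im}\frac{K_0}{I_0}(xe^{i\pi/4}).$$

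The limit changes sign infinitely often, because $K_0(\xi)/I_0(\xi)\sim\pi e^{-2\xi}$. Hence the first side lobe, on which $f$ attains its minimum $-h_1$, stays in a bounded range of $x$.

It also stays away from $x=0$. The nodes satisfy $1-|t_k|\ge c/q^2$ for an absolute $c>0$ [10, §6.21]. So $\Pi(y,t_k)\le Cq^2y\,\Pi(q^{-2},t_k)$ for $y\le q^{-2}$, and (3.2) with Theorem 3.3(3) gives $\frac12-f(y)\le Cq^2y$ there. Uniform convergence on compact sets now proves (3). ∎

### 6.2. Examples

The figures below are illustrations and are not used in any proof.

For $q=2$ the positive zero of $\rho_q$ is at $\mu\approx2.04$. For $q=3$ the positive zeros are at $\mu\approx1.42$ and $4.70$. The limit in Theorem 6.1(3) is about $0.025$, which explains the nearly constant maxima, $1.022$ to $1.024$, tabulated in [11].

The amplitude in Theorem 6.1(1) is already accurate for $q=8$:

| $\mu$ | $1.20$ | $1.45$ | $2.29$ |
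|---|---|---|---|
| tail level in [11, Table 3.1] | $5\times10^{-3}$ | $5\times10^{-4}$ | $5\times10^{-6}$ |
| $2e^{-17\alpha}$ | $5.8\times10^{-3}$ | $4.4\times10^{-4}$ | $5.4\times10^{-6}$ |

The midpoint rule has the filter $1/(1+\mu^{2q})$, which also satisfies (4.1). For $q\ge2$, Theorem 4.2 then says that its error curve and that of Gauss–Legendre must cross. Their exponential rates are $e^{-\pi y}$ and $e^{-2\alpha}$ per node. They agree at $1/G\approx1.97$, and Gauss–Legendre is the better of the two for narrower gaps.

Condition (4.1) is easily lost. Using the $q$-point Gauss–Legendre rule on each half of $[-1,1]$ gives the filter $\rho_q(\mu^2)$. For $q\ge2$ it has imaginary zeros, so another rule with $2q$ nodes improves on it at all gaps at once.

## 7. Conclusions

We have shown that the Gauss–Legendre filter on the circle is an exactly Pareto-optimal approximate spectral projector for real spectra, for every number of nodes. A real filter of the same degree that has a smaller error at one gap must have a larger error at another. The optimized filters in the literature thus represent different choices of which gaps to favor. For the convergence factor, among filters that vanish at infinity, changing nodes and weights on the circle cannot gain more than a factor $6/5$ at all of the gaps $G_j$. A larger gain at all of them requires moving poles off the contour.

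Two questions remain. On ellipses we have proved that the zeros are real, but not that the side lobes decrease, and we claim no optimality there. Also, the tabulated overshoots suggest that $h_1$ increases with $q$ to the limit in Theorem 6.1. If so, the constant $5/6$ in Theorem 5.1 could be replaced by about $0.95$ for every $q\ge2$.
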